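\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}

\title{Universality of the LSH Kernel via the Parity of the Hash}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hashing-based inference replaces a trained model by a weighted sum of collision probabilities. Liu, Coleman and Shrivastava justify this step with a universality theorem: weighted sums of the L2 locality-sensitive hashing (LSH) kernel approximate every continuous function on a compact set. The standard route to this theorem passes through functional analysis and Fourier analysis. We give an elementary proof that fits on a page. Integrating a sine shows that the parity of the hash reproduces arbitrarily narrow Gaussians. Expanding a square then shows that the naive procedure ``find a point where the error is too large and correct it'' must stop. The proof holds in every dimension and for every bucket width, places all points inside the compact set, and bounds their number.
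\end{abstract}

\section{Introduction}

Devices with little memory often cannot evaluate a large model, but they can compute a few hashes and read a few counters. A sketch of this kind estimates a weighted sum of LSH collision probabilities~\cite{race,lcs}. Its usefulness as a substitute for a model depends on which functions such sums can express.

\textbf{Universal Approximation:} Liu, Coleman and Shrivastava answer this question in the result that gives their paper its title~\cite[Lemma~2 and Theorem~3]{lcs}. If $\K$ is the L2 LSH kernel, $g$ is bounded and continuous, and $\X\subset\R^d$ is compact, then finite sums $\sum_n\alpha_n\K(x_n,\cdot)$ approximate $g$ arbitrarily well on $\X$. The difficulty is that the kernel is fixed in advance and cannot be shrunk to a narrow bump. Their argument uses a general criterion on the Fourier transform of the kernel, and it does not produce the points or the weights.

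\textbf{Our Proposal:} We start from the empty sum. Whenever the error at some point exceeds $\epsilon$, we insert that point with the error as its weight. To see that this ends, we compare a row of the sketch with an imaginary row whose counters alternate,
\[
\dots,\ W,\ -W,\ W,\ -W,\ \dots
\]
For an explicit bounded random variable $W$, querying the imaginary row returns nearly $g$ in expectation. Each insertion lowers the mean squared distance between the two rows by more than $\epsilon^2/2$, so there are only finitely many insertions.

\textbf{Contribution:} The theorem is known, and our contribution is a simpler proof.
\begin{itemize}
\setlength\itemsep{0em}
\item We prove the full theorem in the uniform norm (Section~\ref{sec:bridge}). Beyond calculus, we use only Fubini's theorem, bounded convergence, and the Gaussian integral $\E\cos t=e^{-\sigma^2/2}$ for $t\sim N(0,\sigma^2)$.
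\item The same proof bounds the number of points and extends to concatenated and $p$-stable hashes (Section~\ref{sec:recipe}).
\item We compare it step by step with the shortest earlier route that we know (Section~\ref{sec:compare}).
\end{itemize}

\section{Related Work}

\subsection{Universal Kernels}
Universal kernels were introduced by Steinwart~\cite{steinwart}, who verified the property with feature expansions and the Stone--Weierstrass theorem. We use the formulation of Micchelli, Xu and Zhang~\cite{mxz}.

\begin{definition}[Universal kernel]
A continuous positive semi-definite kernel $\K$ on $\R^d$ is \emph{universal} if, for every compact $\X\subset\R^d$, the span of $\{\K(x,\cdot):x\in\X\}$ is dense in $C(\X)$ in the uniform norm.
\end{definition}

This span lies in the reproducing kernel Hilbert space (RKHS), so its density implies the density of the RKHS required in~\cite{lcs}. Two general results apply to the LSH kernel. First, a shift-invariant kernel is universal if its spectral measure has full support~\cite{mxz,carmeli,sfl}. This is the criterion invoked in~\cite{lcs}, and Wang and Zhang~\cite{wz} give a particularly short proof of it. Second, a continuous nonconstant radial kernel that is positive semi-definite in all dimensions is a mixture of Gaussians by Schoenberg's theorem, and such mixtures are universal~\cite[Theorem~17]{mxz}. Either result contains the difficulty of the problem, and we use neither.

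\subsection{Locality Sensitive Hashing and Sketches}

\begin{definition}[L2 LSH kernel~\cite{datar,race}]
Fix a bucket width $r>0$. Draw $a\sim N(0,I_d)$ and, independently, $b$ uniformly from $[0,r)$. Set
\[
h(x)=\left\lfloor\frac{a\cdot x+b}{r}\right\rfloor,
\qquad
\K(x,q)=\Pr[h(x)=h(q)].
\]
\end{definition}

A row $S$ of the weighted sketch~\cite{race,lcs} has one counter $S[j]$ for each $j\in\Z$, initially zero. Inserting a point $x$ with weight $\alpha$ adds $\alpha$ to $S[h(x)]$. For points and weights that do not depend on $(a,b)$, linearity of expectation gives
\begin{equation}\label{eq:row}
\E\,S[h(q)]=\sum_n\alpha_n\K(x_n,q).
\end{equation}

\subsection{Periodic Features and Error-Correcting Updates}
Each step of our proof has a precedent. Rahimi and Recht~\cite{rr} represent the Gaussian kernel by random sinusoids. The parity of $h$ is the one-bit quantizer of Boufounos~\cite{boufounos}. Schellekens and Jacques~\cite{sj} show that pairing this bit with a sinusoid recovers the Gaussian kernel exactly. Our Lemma~\ref{lem:parity} is their Proposition~3 for a square wave and one of its harmonics, and we prove it directly, without Fourier series.

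The insertion rule is Kaczmarz's method~\cite{kaczmarz} in kernel form, in the tradition of the method of potential functions~\cite{abr}. Measuring its progress by the squared distance to a comparison vector is standard in online learning; see Cesa-Bianchi, Long and Warmuth~\cite{clw}. Here that argument takes the place of the density of kernel sums in an RKHS. Smoothing with a narrow Gaussian goes back to Weierstrass. What we add is the combination of these steps into a proof of universality, which we have not seen elsewhere.

\section{An Elementary Proof of Universality for the LSH Kernel}

The argument has two ingredients. We state them here and then assemble them. The complete proof of the theorem is in Appendices~\ref{app:parity}--\ref{app:main}. Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max(t,0)$.

\subsection{Ingredient 1: The Parity of the Hash}

\begin{lemma}[Gaussians from Parity]\label{lem:parity}
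Let $\lambda$ be a positive odd multiple of $\pi/r$. For $y\in\R^d$, put $W_y=\frac{\lambda r}{2}\sin\big(\lambda(a\cdot y+b)\big)$. Then, for every $q\in\R^d$,
\[
\E\big[(-1)^{h(q)}W_y\big]=e^{-\lambda^2\|q-y\|^2/2}.
\]
\end{lemma}

\textbf{Intuition:} As a function of $a\cdot q+b$, the sign $(-1)^{h(q)}$ is a square wave. Its sharp edges carry arbitrarily high frequencies, however wide the buckets are. The weight $W_y$ selects one of them, and averaging over $a$ turns that frequency into a narrow Gaussian.

\subsection{Ingredient 2: Greedy Insertion}

Since $\K(x,x)=1$, inserting $x$ with weight equal to the current error at $x$ removes that error. Algorithm~\ref{alg:greedy} repeats this step. It works with $\K$ itself, so its choices do not depend on the random pair $(a,b)$.

\begin{algorithm}[h]
\begin{algorithmic}
\State \textbf{Input:} Set $\X$, function $g$, tolerance $\epsilon>0$
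\State \textbf{Output:} Weighted kernel sum $f$ with $|f-g|\le\epsilon$ on $\X$
\State $f\gets 0$
\While{some $x\in\X$ has $|g(x)-f(x)|>\epsilon$}
    \State Choose any such $x$ and set $\alpha\gets g(x)-f(x)$
    \State $f\gets f+\alpha\,\K(x,\cdot)$
\EndWhile
\end{algorithmic}
\caption{Greedy Insertion}
\label{alg:greedy}
\end{algorithm}

\begin{lemma}[Termination]\label{lem:stop}
Let $\|x\|\le\rho$ for all $x\in\X$. Suppose that a random variable $W=W(a,b)$ with $|W|\le M$ satisfies
\begin{equation}\label{eq:witness}
\Big|\E\big[(-1)^{h(q)}W\big]-g(q)\Big|\le\frac{\epsilon}{4}
\qquad\text{for all }q\in\X.
\end{equation}
Then Algorithm~\ref{alg:greedy} stops after at most $2M^2\big(3+2\rho\sqrt d/r\big)/\epsilon^2$ insertions.
\end{lemma}

\textbf{Intuition:} An insertion can increase the error at other queries, so the error is a poor measure of progress. In a row of the sketch, however, it changes exactly one counter. On average that counter moves toward $(-1)^jW$, where $j$ is its index.

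\subsection{Bridging the Gap: From Gaussians to Continuous Functions}
\label{sec:bridge}

On a compact set, a continuous function is close to a superposition of narrow Gaussians. The same superposition of the weights $W_y$ satisfies~\eqref{eq:witness}, and the theorem follows.

\begin{theorem}[Universal Approximation]\label{thm:main}
Let $d\ge1$ and $r>0$. Let $g:\R^d\to\R$ be continuous, let $\X\subset\R^d$ be nonempty and compact, and let $\epsilon>0$. Then Algorithm~\ref{alg:greedy} stops, whichever points it chooses. In particular, there are an integer $N$, points $x_1,\dots,x_N\in\X$ and weights $\alpha_1,\dots,\alpha_N\in\R$ with
\[
\sup_{q\in\X}\Big|\sum_{n=1}^N\alpha_n\K(x_n,q)-g(q)\Big|\le\epsilon.
\]
\end{theorem}

This contains Theorem~3 of~\cite{lcs}. The two statements that accompany it there are quick consequences.

\begin{corollary}\label{cor:universal}
The kernel $\K$ is universal, and $\K(x,q)$ depends only on $x-q$.
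\end{corollary}

\begin{corollary}\label{cor:transform}
Let $g$, $\X$ and $\epsilon$ be as in Theorem~\ref{thm:main}, and let $T:\R^d\to\R^{d'}$ be continuous and injective. Then some weighted sum $f$ of L2 LSH kernels on $\R^{d'}$ satisfies $|f(T(q))-g(q)|\le\epsilon$ for all $q\in\X$.
\end{corollary}

Corollary~1 of~\cite{lcs} does not mention continuity of $T$. Appendix~\ref{app:transform} shows that this hypothesis cannot simply be dropped for the uniform norm.

\subsection{The Whole Recipe}
\label{sec:recipe}

To build the approximation, one only runs Algorithm~\ref{alg:greedy}. The frequency $\lambda$ and the weight $W$ appear in the analysis alone. The following remarks use the notation of the appendix and are not needed for the theorem.

\textbf{Number of Points:} If $g$ is Lipschitz, then so is its cut-off version in Appendix~\ref{app:main}, say with constant $\Lambda$. The smoothing error is at most $\Lambda\sqrt d/\lambda$, so we may take $\lambda\le4\Lambda\sqrt d/\epsilon+2\pi/r$. Since $M=O(\lambda^{d+1})$, Lemma~\ref{lem:stop} gives $N=O(\epsilon^{-2d-4})$ as $\epsilon\to0$, for fixed $g,\X,d,r$.

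\textbf{Concatenated Hashes:} Concatenating $m$ independent hashes gives the kernel $\K^m$, and Theorem~\ref{thm:main} holds for it too. In the proof of Lemma~\ref{lem:stop}, index the counters by $j\in\Z^m$, replace $J$ by the product of the $m$ corresponding sets, and compare $S[j]$ with $(-1)^{j_1}W(a_1,b_1)$. By independence, the factor $3+2\rho\sqrt d/r$ is replaced by its $m$-th power.

\textbf{Stable Projections:} Theorem~\ref{thm:main} also holds when the coordinates of $a$ are independent with characteristic function $e^{-|t|^p}$, where $0<p\le2$. Lemma~\ref{lem:parity} then yields $\phi(\lambda(q-y))$ with $\phi(z)=\exp(-\sum_i|z_i|^p)$. Smooth $g$ to accuracy $\epsilon/8$ using the density proportional to $\phi$. Then choose $A$ with $M\Pr[\|a\|>A]\le\epsilon/8$, and set $W=0$ when $\|a\|>A$. Condition~\eqref{eq:witness} holds, and the potential in Lemma~\ref{lem:stop} starts at no more than $M^2(3+2\rho A/r)$.

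\section{Comparison}
\label{sec:compare}

\subsection{Baseline}
The argument printed in~\cite{lcs} treats the kernel as integrable in the distance $c=\|x-q\|$. The kernel in fact decays like $r/(\sqrt{2\pi}\,c)$, so that argument needs repair. We therefore compare with the shortest correct route that we can assemble from earlier work.

By Fourier inversion, $(1-|t|/r)_+=\E\cos(\xi t)$, where $\xi$ has the Fej\'er density $(1-\cos rs)/(\pi rs^2)$. Take $\xi$ independent of $a$. Formula~\eqref{eq:tent} below shows that the spectral measure of $\K$ is the law of $\xi a$, which has full support. If kernel sums were not dense, the Hahn--Banach and Riesz representation theorems would give a nonzero signed measure on $\X$ that annihilates them. Its Fourier transform would vanish by~\cite[Lemma~3.1]{wz}, contradicting the uniqueness theorem.

\subsection{Main Savings}
Table~\ref{tab:compare} matches the steps of the two proofs. The usual proof of Fourier uniqueness already contains our Gaussian integral and our smoothing step, so the baseline pays for these as well. The largest saving is in the last row, where two substantial theorems and a spectral lemma give way to the identity $D^2-(D-\alpha)^2=2\alpha D-\alpha^2$. We also need no RKHS theory and none of the theorems of Bochner, Schoenberg or Stone--Weierstrass.

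\begin{table}[h]
\centering
\small
\caption{What each proof uses for each task.}
\label{tab:compare}
\begin{tabular}{p{3.6cm}p{5.4cm}p{4.6cm}}
\toprule
Task & Baseline & This paper\\
\midrule
Find high frequencies & Fourier inversion and the support of the spectral measure & The integral of a sine\\[2pt]
Reach every function & Fourier uniqueness for measures & Gaussian smoothing\\[2pt]
Obtain a finite sum & Hahn--Banach, Riesz representation and \cite[Lemma~3.1]{wz} & Expanding a square\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion on Limitations}
The general criteria cover many more kernels, while our proof uses the form of this hash. Our bound on $N$ is crude and exponential in $d$, and we make no claim about the cost of finding a point with large error. The sampling error of a sketch with finitely many rows, also studied in~\cite{lcs}, is a separate question that plays no part in universality.

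\section{Conclusion}
The L2 LSH kernel is universal for two elementary reasons. The parity of the hash can express arbitrarily narrow Gaussians, and correcting one large error at a time reaches any function that the parity can express. Together they prove the theorem and construct the approximating sum.

\newpage
\appendix
\section{Appendix}
\subsection{Theory}

\subsubsection{Proof of Lemma~\ref{lem:parity}}
\label{app:parity}
\begin{proof}
Fix $a$ and put $t=a\cdot(y-q)$. The remainder $U=a\cdot q+b-rh(q)$ is a shift of $b$ modulo $r$, so it is uniform on $[0,r)$. We have $a\cdot y+b=t+U+rh(q)$. Since $\lambda r$ is an odd multiple of $\pi$, it follows that $(-1)^{h(q)}W_y=\frac{\lambda r}{2}\sin(\lambda(t+U))$. The mean of this over $b$ is
\[
\frac{\lambda}{2}\int_0^r\sin\big(\lambda(t+s)\big)\,ds
=\frac{\cos(\lambda t)-\cos(\lambda t+\lambda r)}{2}
=\cos(\lambda t).
\]
Now average over $a$. Since $t\sim N(0,\|q-y\|^2)$, we get $\E\cos(\lambda t)=e^{-\lambda^2\|q-y\|^2/2}$.
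\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:stop}}
\label{app:stop}
\begin{proof}
Every point of $\X$ hashes into the set $J=\{j\in\Z:|j|\le1+\rho\|a\|/r\}$, and $\E|J|\le3+2\rho\sqrt d/r$ because $\E\|a\|\le\sqrt d$. Let $S$ be the row holding the weighted points inserted so far, and define
\[
\Phi=\E\sum_{j\in J}\big((-1)^jW-S[j]\big)^2 .
\]
This potential is nonnegative, and at the start it is at most $M^2\,\E|J|$.

Suppose the algorithm inserts $x$ with weight $\alpha=g(x)-f(x)$, so that $|\alpha|>\epsilon$. Only the term $j=h(x)$ changes. It goes from $D^2$ to $(D-\alpha)^2$, where $D=(-1)^{h(x)}W-S[h(x)]$ is evaluated before the insertion. By~\eqref{eq:row} and~\eqref{eq:witness}, $|\E D-\alpha|\le\epsilon/4$. Hence $\Phi$ decreases by
\[
2\alpha\,\E D-\alpha^2\ \ge\ \alpha^2-\frac{|\alpha|\epsilon}{2}\ >\ \frac{\epsilon^2}{2}.
\]
This can happen at most $2M^2\,\E|J|/\epsilon^2$ times.
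\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\begin{proof}
Multiplying $g$ by $(1-\operatorname{dist}(\cdot,\X))_+$ does not change it on $\X$. So we may assume that $g$ has compact support. It is then integrable, bounded and uniformly continuous. Let $\omega(s)=\sup_{\|x-y\|\le s}|g(x)-g(y)|$, let $Z\sim N(0,I_d)$, and put
\[
g_\lambda(q)=\E\,g(q+Z/\lambda)=c_\lambda\int_{\R^d}g(y)\,e^{-\lambda^2\|q-y\|^2/2}\,dy,
\qquad c_\lambda=\Big(\frac{\lambda}{\sqrt{2\pi}}\Big)^{d}.
\]
Then $\sup|g_\lambda-g|\le\E\,\omega(\|Z\|/\lambda)$, which tends to $0$ as $\lambda\to\infty$ by bounded convergence. Choose a positive odd multiple $\lambda$ of $\pi/r$ with $\sup|g_\lambda-g|\le\epsilon/4$, and set
\[
W=c_\lambda\int_{\R^d}g(y)\,W_y\,dy,
\qquad\text{so that}\qquad
|W|\le M:=\frac{\lambda r c_\lambda}{2}\int_{\R^d}|g(y)|\,dy .
\]
Since $g$ is integrable and $|W_y|\le\lambda r/2$, Fubini's theorem and Lemma~\ref{lem:parity} give $\E[(-1)^{h(q)}W]=g_\lambda(q)$. Thus~\eqref{eq:witness} holds, and Algorithm~\ref{alg:greedy} stops by Lemma~\ref{lem:stop}. When it stops, $|f-g|\le\epsilon$ on all of $\X$.
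\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:universal}}
\begin{proof}
With $U$ as in Appendix~\ref{app:parity}, we have $h(x)=h(q)$ exactly when $0\le U+a\cdot(x-q)<r$. Therefore
\begin{equation}\label{eq:tent}
\K(x,q)=\E\Big(1-\frac{|a\cdot(x-q)|}{r}\Big)_+ ,
\end{equation}
which is a continuous function of $x-q$. The kernel is positive semi-definite because $\sum_{m,n}\alpha_m\alpha_n\K(x_m,x_n)=\E\sum_jS[j]^2$.

Now let $g\in C(\X)$ be given on $\X$ only. The standard envelope $G_L(q)=\min_{x\in\X}\big(g(x)+L\|q-x\|\big)$ is $L$-Lipschitz on $\R^d$. For $q\in\X$, a minimizer $x$ satisfies $g(x)\le G_L(q)\le g(q)$ and $\|q-x\|\le2\max|g|/L$. Hence $G_L\to g$ uniformly on $\X$ as $L\to\infty$, and Theorem~\ref{thm:main} applies to each $G_L$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:transform}}
\label{app:transform}
\begin{proof}
A continuous injection of a compact set has a continuous inverse on its image. Apply Corollary~\ref{cor:universal} to $g\circ T^{-1}$ on the compact set $T(\X)$.
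\end{proof}

Injectivity alone is not enough. Let $T:\R\to\R$ exchange $0$ and $1$ and fix every other point, and let $g(q)=q$ on $\X=[0,1]$. Suppose a continuous $f$ has $|f(T(q))-q|\le\epsilon$ on $\X$. Letting $q\downarrow0$ gives $|f(0)|\le\epsilon$, while $q=1$ gives $|f(0)-1|\le\epsilon$. So $\epsilon\ge1/2$.

\end{document}
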